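# Solving Linear Programs with Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give polynomial-time algorithms for linear programs under pure $\epsilon$-differential privacy, where each constraint belongs to one individual. For homogeneous LPs in $d$ variables with margin $\rho_0$, our algorithm violates $\tilde O\big((d^2\sqrt{\log(1/\rho_0)}+d\log(1/\rho_0))/\epsilon\big)$ constraints. The first term is the bound that Ene, Nguyen, Nguyen and Vladu (2025) proved with $\delta>0$, and the second is unavoidable when $\delta=0$. For general LPs with integer entries bounded by $U$, we violate $\tilde O\big((d^{2.5}\sqrt{\log U}+d^2\log U)/\epsilon\big)$ constraints and satisfy the others exactly. We also prove a lower bound of $\Omega(d^2\log U/\epsilon)$. The general algorithm is therefore always within $\tilde O(\sqrt d)$ of optimal, and it is optimal up to a constant factor once the entries have somewhat more than $d$ bits. Our main tool is an efficiently samplable, data-dependent density that removes $\delta$ at a cost nearly independent of the precision of the LP.

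## 1 Introduction

Suppose that each constraint of a linear program $Ax\le b$, $x\ge0$ is the private data of one person. A differentially private solver has to violate some constraints, and the goal is to violate few. This model was introduced in [HRRU14]. The first polynomial-time solver that satisfies the remaining constraints exactly is due to [KMM+25], and it violates $\tilde O(d^9/\epsilon)$ of them. Ene, Nguyen, Nguyen and Vladu [ENNV25] lowered this to $\tilde O(d^4/\epsilon)$, and to $\tilde O(d^2\sqrt{\log(1/\rho_0)}/\epsilon)$ for margin $\rho_0$. The best published bounds are now $\tilde O(d^2/\epsilon)$ in general [ENNV26b] and $\tilde O(d^{1.5}\sqrt{\log(1/\rho_0)}/\epsilon)$ with a margin [ENNV26b, CZ26].

All of these solvers give $(\epsilon,\delta)$-privacy with $\delta>0$. For $\delta=0$, the exponential mechanism [MT07] violates few constraints but takes exponential time. We know of no earlier polynomial-time solver for general LPs with $\delta=0$.

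The generic way to remove $\delta$ is to mix the output with a uniform distribution, and this is expensive here. With a margin, it requires $\log(1/\delta)\approx d\log(1/\rho_0)$. Even if the best bounds grew only as $\sqrt{\log(1/\delta)}$, the result would be $d^2\log(1/\rho_0)/\epsilon$. A general LP has $U^{\Omega(d^2)}$ possible answers, so the term $d^2\log(1/\delta)/\epsilon$ in [ENNV26b] would become $d^4\log U/\epsilon$.

### 1.1 Our contribution

We strengthen both main theorems of [ENNV25] to pure privacy. Below, $n$ bounds the number of constraints, $0<\epsilon\le1$ and $0<\beta\le1/10$. We also allow infeasible LPs through a public parameter $K$. The setting of prior work is $K=0$.

**Theorem 1.1.** *There is an efficient $\epsilon$-differentially private algorithm for $Ax\ge0$, $x\ne0$ with the following guarantee. If deleting at most $K$ rows leaves a system of margin at least $\rho_0$, then with probability at least $1-\beta$ the number of violated constraints is*
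$$O\left(\frac{d^2}{\epsilon}\sqrt{\log\frac2{\rho_0}}\,\log^{1.5}\frac n\beta+\frac d\epsilon\log\frac1{\rho_0}+dK\right).$$

Theorem 1.1 of [ENNV25] gives $O(\frac{d^2}{\epsilon}\sqrt{\log\frac1{\rho_0}}\log^2\frac d{\beta\delta})$. For the usual choice $\delta\le1/n$, our first term is no larger.

**Theorem 1.2.** *There is an efficient $\epsilon$-differentially private algorithm for $Ax\le b$, $x\ge0$, with integer entries of absolute value at most $U$, that always outputs some $x\ge0$ and has the following guarantee. If deleting at most $K$ rows leaves a feasible system, then with probability at least $1-\beta$ the number of violated constraints is*
$$O\left(\frac{d^{2.5}}{\epsilon}\sqrt{\log(2dU)}\,\log^{1.5}\frac n\beta+\frac{d^2}{\epsilon}\log(2dU)+dK\right).$$

The second term of each bound is necessary, even with unlimited time.

**Theorem 1.3.** *Let $d\ge16$. Suppose an $\epsilon$-differentially private algorithm violates at most $V$ constraints with probability at least $1/2$ on every instance with $K=0$ and at most $12d(V+1)$ rows.*

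*(a) In the setting of Theorem 1.1 with $\rho_0\le10^{-7}/d$, we have $V=\Omega(\frac d\epsilon\log\frac1{\rho_0})$.*

*(b) In the setting of Theorem 1.2 with $U\ge2$, we have $V=\Omega(\frac{d^2}\epsilon\log U)$.*

So for $K=0$, Theorem 1.1 is optimal up to a constant factor when $\log\frac1{\rho_0}\ge d^2\log^3\frac n\beta$, and Theorem 1.2 is when $\log U\ge d\log^3\frac n\beta$. Outside these ranges a gap remains. For general LPs with small entries it is a factor $\tilde O(\sqrt d)$, which we do not close. When $\delta>0$ is acceptable, [ENNV26b, CZ26] violate fewer constraints than we do.

### 1.2 Our techniques

Mixing with the uniform distribution pays for every digit of the output. Most of those digits carry little information, because a thin feasible region is thin on account of many constraints that nearly meet there. We therefore mix with a density $\pi_A$ that is large wherever many constraints nearly meet. It is defined by a robust determinant, and it has three properties:

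1. One row changes it by a factor of at most $e^{\epsilon}$ at every point.
2. It can be sampled exactly, using the Cauchy–Binet formula and submodular minimization.
3. It gives mass $e^{-O(d\log(n/\beta))}$ to ellipsoids that are shaped by many constraints, however thin they are.

With $\pi_A$ in place of the uniform distribution, $\log(1/\delta)=O(d\log(n/\beta))$ suffices.

To apply this, we need an $(\epsilon,\delta)$-private solver whose loss grows only as $\sqrt{\log(1/\delta)}$ and whose output is such an ellipsoid. A noisy ellipsoid method finds the center, and a second iteration fits the shape to the rows.

For general LPs, the center has one more property: nearly every slack is either tiny or much larger. A single projection then makes the tiny slacks exactly zero. We compute this projection with a new purely private algorithm for linear spans.

### 1.3 Related work

**Solving linear programs with privacy.** The closest works are [KMM+25, ENNV25, ENNV26b, CZ26], discussed above. Packing and covering LPs are treated in [ENNV26a]. Our center-finding step has the same dependence on $d$ as [ENNV26b, CZ26], and we do not claim that rate as new. Rescaling by a weighted sum of outer products appears in [HR17, DVZ20]. Recognizing tight constraints by their small rescaled length is due to [DVZ20] and was privatized in [ENNV26b]. Our shape-fitting step uses the recursive preconditioning idea of [KLSU19].

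**From approximate to pure privacy.** Mixing with a uniform output is folklore; see [BV18, LWMW25]. Mixing with a dominating reference distribution also underlies a privacy extension lemma of [CSS26]. Our contribution is the density $\pi_A$ and the construction of ellipsoids that it dominates. Its definition is in the spirit of Lipschitz extensions [KNRS13], and we use random stopping as in [LT19].

**Private spans.** Over $\mathbb F_2$, a purely private equation solver is given by the parity learner of [KLN+11]. With $\delta>0$, spans are released in [KMM+25], and [MY26] learn subspaces with an exponential mechanism over data-dependent candidates. We also sample among data-dependent subspaces, and we use the principal partition of a matroid [Fuj09] to do so efficiently.

## 2 Preliminaries

**Notation.** Logarithms are natural. We write $\|\cdot\|$ for the Euclidean or operator norm. Symmetric matrices form a Euclidean space under the Frobenius inner product. Gaussian noise of scale $\sigma$ in a Euclidean space has independent $N(0,\sigma^2)$ coordinates in an orthonormal basis.

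**Linear programs.** The slack of a row $(a_i,b_i)$ at $x$ is $s_i(x)=b_i-\langle a_i,x\rangle$. The margin of $Ax\ge0$ is $\max_{\|x\|\le1}\min_i\langle\bar a_i,x\rangle$, where $\bar a_i=a_i/\|a_i\|$. Rows with $a_i=0$ are discarded.

**Differential privacy.** Two inputs are neighbors if one is the other with one row added. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(A)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(A')\in\mathcal O]+\delta$ for all neighbors and all events. It is $\epsilon$-DP if this holds with $\delta=0$. Integrating over level sets gives
$$\mathbb E\,\phi(\mathcal M(A))\le e^\epsilon\,\mathbb E\,\phi(\mathcal M(A'))+c\delta\qquad\text{whenever }0\le\phi\le c.\tag{1}$$

Privacy is required on all inputs, feasible or not. We treat the bound $n$ as public. If it is not, one can release a Laplace-noised upper bound and keep the lexicographically first $n$ rows, at a constant-factor cost in $\epsilon$.

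**Computation.** As in [KMM+25, ENNV25], we work with exact real arithmetic and exact samples from elementary distributions. *Efficient* means expected time polynomial in $n$, $d$, $1/\epsilon$, $\log(1/\beta)$, and $\log(1/\rho_0)$ or $\log U$, on inputs that meet the theorem's hypothesis. On other inputs the expected time is at most $1/\beta$ times such a polynomial.

We use two known results.

**Theorem 2.1** ([BS16]). *Let $\epsilon\le1$ and $\delta\le1/e$. Suppose adaptively chosen statistics with $\ell_2$ sensitivities $k_1,k_2,\dots$ are released with Gaussian noise of scale $\sigma$. If $\sum_t(k_t/\sigma)^2\le\epsilon^2/(4\log(1/\delta))$, then the transcript is $(\epsilon,\delta)$-DP.*

**Theorem 2.2** ([Sch00]). *A submodular function on $n$ elements can be minimized exactly with $\mathrm{poly}(n)$ evaluations and arithmetic operations.*

## 3 Purely Private Algorithm for Positive Margin LPs

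### 3.1 Algorithm

We solve a slightly more general problem, which is reused in Section 4. The input $A$ is a list of at most $n$ rows $(a_i,b_i)$ with $\|a_i\|=1$. The public parameters are $\gamma\in(0,1]$, $0<\eta\le\gamma/(512d)$ and $K\le n$. We assume $n\ge\max\{2,d,1/\epsilon,\log(1/\eta)\}$. Utility is proved under the following promise.

> **(P)** There is a point $x^*$ with $\|x^*\|\le1$ such that $s_i(x^*)\in\{0\}\cup[\gamma,\infty)$ for all but at most $K$ *exceptional* rows.

Row $i$ is *settled* at $x$ if $|s_i(x)|\le4\eta$ or $s_i(x)\ge\gamma/(1024d)$. Our goal is to settle almost every row.

**Parameters.** For a sufficiently large constant $C$, set
$$L=\log\frac n\beta,\qquad \ell=\Big\lceil\log\frac n{\beta\eta}\Big\rceil,\qquad \Lambda=6d\ell,\qquad Z=\binom{n+d}{d}\Lambda^d,\qquad \Gamma=(8d)^{d/2}Z,$$
$$\delta=\frac{\epsilon\beta}{\Gamma},\qquad \mu=\frac{\epsilon}{2\sqrt{\log(1/\delta)}},\qquad \sigma^2=\frac1{CdL},\qquad \kappa=\frac1{4d},\qquad h=\frac\kappa{60},$$
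$$N=\frac{40d\ell}{h},\qquad T=4\ell,\qquad \nu=\Big\lceil\frac{5\sqrt N}{\sigma\mu}\Big\rceil+128dK,\qquad \tau=\min\Big\{\frac{\sigma\mu}{6\sqrt T},\frac\epsilon{6\ell}\Big\}.$$
Our assumption on $n$ gives $\log\ell=O(L)$ and $\log(1/\delta)=O(dL)$. Hence
$$\nu+\frac d\tau=O\left(\frac{d^2L\sqrt\ell}{\epsilon}+\frac{d\ell}{\epsilon}+dK\right).\tag{2}$$

**The reference density.** Let $r_i(x)=|s_i(x)|+\eta$. For a set $S$ of rows, define
$$H_S(x)=I+\sum_{i\in S}\frac{a_ia_i^\top}{r_i(x)^2},\qquad \Phi_A(x)=\min_{S\subseteq A}\big\{\log\det H_S(x)+\epsilon|A\setminus S|\big\}.$$
Let $\pi_A(x)=e^{\Phi_A(x)/2}/Z$ on the cube $Q=[-3,3]^d$, and $\pi_A(x)=0$ elsewhere. Lemma 3.1 shows that $\pi_A$ has total mass at most one. *Sampling from $\pi_A$* means producing a point with this density and failing with the remaining probability.

In the algorithms, $\zeta\in\mathbb R$, $\xi\in\mathbb R^d$ and the symmetric matrix $W$ denote fresh Gaussian noise of scale $\sigma$. A subroutine aborts if its matrix $M$ is ever not positive definite. We write $M=R^\top R$ for the Cholesky factorization.

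**Algorithm 1 (Pure solver).** Repeat independent trials until one returns. Each trial takes one of three branches.

1. With probability $\beta$, return $\bot$.
2. With probability $\beta$, sample from $\pi_A$ and return the point if there is one.
3. With probability $1-2\beta$, run Algorithm 2 to get $z$ and then Algorithm 3 to get an ellipsoid $\mathcal E$. If neither aborts, draw $x$ uniformly from $\mathcal E$ and return it with probability $\min\{1,\Gamma\,\pi_A(x)\operatorname{vol}\mathcal E\}$.

**Algorithm 2 (Finding the center).** Within this subroutine only, append $3\nu+1$ public copies of each of the $2d$ rows $\pm x_j\le2$. Start from $x=0$ and $M=I$. Repeat the following $N$ times, and abort if nothing is returned.

1. Let $w_i=\|R^{-\top}a_i\|$, $u_i=R^{-\top}a_i/w_i$ and $S=\{i: w_i>\eta,\ s_i(x)<\gamma/(256d)\}$.
2. Let $\chi_i=1$ if $s_i(x)>0$ and $w_i<\gamma/4$. Otherwise let $\chi_i=-1$.
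3. With $m=\max\{|S|,\nu\}$, let $g=\frac1m\sum_{i\in S}\chi_iu_i$ and $G=\frac1m\sum_{i\in S}u_iu_i^\top$.
4. Release $\hat c=|S|/\nu+\zeta$, $\hat g=g+\xi$ and $\hat G=G+W$. If $\hat c\le2$, return $z=x$.
5. Set $x\leftarrow x+hR^{-1}\hat g$ and $M\leftarrow R^\top\big((1-h\kappa)I+h\hat G\big)R$.

**Algorithm 3 (Fitting the shape).** Start from $M_0=P_0=I$. For $t=0,\dots,T-1$, with $M_t=R^\top R$:

1. Let $q_{i,t}=a_i^\top M_t^{-1}a_i$ and $\omega_{i,t}=\tau\big/\max\{r_i(z)^2,\ \min_{t'\le t}q_{i,t'},\ q_{i,t}/4\}$.
2. Let $P_{t+1}=I+\sum_i\omega_{i,t}a_ia_i^\top$.
3. Release $\hat P=R^{-\top}P_{t+1}R^{-1}+W$, and set $M_{t+1}=R^\top\hat PR$.

Return $\mathcal E=\{x:(x-z)^\top M_T(x-z)\le1/16\}$.

### 3.2 Privacy analysis

**Proposition 3.1.** *Algorithm 1 is $4\epsilon$-DP.*

The proof rests on two lemmas.

**Lemma 3.1.** *For neighbors $A,A'$ we have $\pi_A\le e^{\epsilon}\pi_{A'}$ everywhere. One can evaluate $\pi_A$ and sample from it in polynomial time.*

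*Proof.* Adding a row cannot decrease $\Phi_A(x)$, because deleting that row from $S$ cannot increase the determinant. It increases $\Phi_A(x)$ by at most $\epsilon$, because the row can be left out of $S$. This proves the first statement.

The marginal value of row $i$ in $\log\det H_S(x)$ is $\log(1+a_i^\top H_S(x)^{-1}a_i/r_i(x)^2)$, which is nonincreasing in $S$. So the function is submodular, and Theorem 2.2 computes $\Phi_A(x)$.

To sample, let $c_1,\dots,c_{n+d}$ consist of the vectors $a_i$, padded with zeros to $n$ vectors, followed by the $d$ coordinate vectors. Put $r_j\equiv1$ for the added vectors. For a set $J$ of $d$ indices, define
$$\psi_J(x)=|\det(c_j)_{j\in J}|\prod_{j\in J}\frac1{r_j(x)}.$$
The Cauchy–Binet formula gives $\sum_J\psi_J(x)^2=\det H_A(x)$.

Each $r_j$ is a function of $y_j=\langle c_j,x\rangle$ alone, and $|y_j|\le3d$ on $Q$. The integral of $1/r_j$ over $[-3d,3d]$ is at most $\max\{6d,\,2\log(1+3d/\eta)\}\le\Lambda$. The sampler proceeds as follows.

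1. Choose $J$ uniformly, and fail if its vectors are dependent.
2. For each $j\in J$, draw $y_j\in[-3d,3d]$ with density $1/(\Lambda r_j)$, and fail with the leftover probability.
3. Solve $\langle c_j,x\rangle=y_j$ for $j\in J$, and fail if $x\notin Q$.
4. Accept $x$ with probability $\psi_J(x)e^{\Phi_A(x)/2}/\det H_A(x)$.

The last quantity is at most one, since $\psi_J^2$ and $e^{\Phi_A}$ are both at most $\det H_A$. By a change of variables, the pair $(J,x)$ has density $\psi_J(x)/Z$ after step 3. The accepted point therefore has density
$$\sum_J\frac{\psi_J(x)^2\,e^{\Phi_A(x)/2}}{Z\det H_A(x)}=\pi_A(x).\qquad\square$$

**Lemma 3.2.** *Algorithms 2 and 3 together are $(\epsilon,\delta)$-DP.*

*Proof.* Fix the earlier releases. Each row's membership in $S$, its sign and its weights then depend on that row alone.

In Algorithm 2, adding a row to $S$ changes $|S|/\nu$ by $1/\nu$. If $|S|<\nu$, it changes each of $g,G$ by $1/\nu$. Otherwise $g$ and $G$ are averages of unit vectors, and each changes by at most $2/(|S|+1)$. The joint sensitivity is thus at most $3/\nu$.

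In Algorithm 3, a row contributes a rank-one matrix of norm $\omega_{i,t}q_{i,t}\le4\tau$. Finally,
$$\frac{9N}{\nu^2\sigma^2}+\frac{16\tau^2T}{\sigma^2}\le\Big(\frac9{25}+\frac{16}{36}\Big)\mu^2\le\mu^2,$$
so Theorem 2.1 applies. $\square$

*Proof of Proposition 3.1.* Define
$$\phi_A(x,\mathcal E)=\mathbb 1[x\in\mathcal E]\,\min\{1/\operatorname{vol}\mathcal E,\ \Gamma\pi_A(x)\},$$
and let it be zero after an abort. Write $\mathbb E_A$ for expectation over the ellipsoid produced on input $A$. One trial returns $\bot$ with probability $\beta$, and it returns a point with density
$$f_A(x)=\beta\pi_A(x)+(1-2\beta)\,\mathbb E_A\,\phi_A(x,\mathcal E).$$

Let $A'$ be a neighbor of $A$ and fix $x$. Lemma 3.1 gives $\phi_A\le e^\epsilon\phi_{A'}$, and by definition $\phi_{A'}\le\Gamma\pi_{A'}(x)$. Lemma 3.2 and (1) now give
$$\mathbb E_A\,\phi_A(x,\mathcal E)\le e^{2\epsilon}\,\mathbb E_{A'}\,\phi_{A'}(x,\mathcal E)+e^\epsilon\delta\,\Gamma\pi_{A'}(x).$$
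Since $\delta\Gamma=\epsilon\beta$, it follows that
$$f_A(x)\le e^\epsilon(1+\epsilon)\beta\,\pi_{A'}(x)+e^{2\epsilon}(1-2\beta)\,\mathbb E_{A'}\,\phi_{A'}(x,\mathcal E)\le e^{2\epsilon}f_{A'}(x).$$

The output law of Algorithm 1 is the one-trial measure divided by its mass $\beta+\int f_A$. By symmetry between $A$ and $A'$, this mass also changes by a factor of at most $e^{2\epsilon}$. $\square$

### 3.3 Utility analysis

**Proposition 3.2.** *Under (P), with probability at least $1-5\beta$ the first trial of Algorithm 1 returns a point at which all but $3\nu+K+11d/\tau$ rows are settled.*

We analyze a *clipped run*. In it, each of $\zeta,\xi,W$ is replaced by zero when, respectively, $|\zeta|$, $\|\xi\|$ or $\max\{\|W\|,|\operatorname{tr}W|\}$ exceeds $1/4$. The following claim is proved in Appendix A.

**Claim 3.1.** *The clipped and actual runs agree with probability at least $1-\beta$. Clipped noise has mean zero, and its inner product with any fixed $v$ is subgaussian with variance proxy $\sigma^2\|v\|^2$.*

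In a clipped run of Algorithm 2 we have $\|\hat g\|\le2$ and $\|\hat G-\kappa I\|\le2$, so $M$ stays positive definite. We first show that $x^*$ stays near the center.

**Claim 3.2.** *Under (P), with probability at least $1-\beta$, the quantity $D=(x^*-x)^\top M(x^*-x)$ is at most $4$ throughout a clipped run of Algorithm 2.*

*Proof.* Consider an iteration that starts with $D\le4$. Let $y=R(x^*-x)$, so that $\|y\|^2=D$. For $i\in S$ put
$$p_i=\chi_i\langle u_i,y\rangle=\chi_i\,\frac{s_i(x)-s_i(x^*)}{w_i}\in[-2,2].$$
We check that $p_i\ge-1/(64d)$ for every nonexceptional $i\in S$. The public rows are nonexceptional, since their slack at $x^*$ is at least one.

- If $\chi_i=1$, then $s_i(x^*)\le s_i(x)+2w_i<\gamma$. So $s_i(x^*)=0$ by (P), and $p_i>0$.
- If $\chi_i=-1$ and $s_i(x)\le0$, then $p_i\ge0$.
- In the remaining case $w_i\ge\gamma/4$, so $p_i\ge-s_i(x)/w_i\ge-1/(64d)$.

Hence $p_i^2-2p_i\le\kappa/4$ for nonexceptional rows, and $p_i^2-2p_i\le8$ for the others. Therefore
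$$y^\top Gy-2\langle g,y\rangle=\frac1m\sum_{i\in S}(p_i^2-2p_i)\le\frac\kappa4+\frac{8K}\nu\le\frac\kappa2.\tag{3}$$

Let $y'=y-h\hat g$. The next value of $D$ is $D'=\|y'\|^2+h\,y'^\top(\hat G-\kappa I)y'$. We have $\|y'\|^2\le D-2h\langle\hat g,y\rangle+4h^2$. Replacing $y'$ by $y$ in the quadratic form changes it by at most $2\|y'-y\|(\|y\|+\|y'\|)\le20h$. Since $24h\le\kappa/2$, inequality (3) gives
$$D'-1\le(1-h\kappa)(D-1)+hY,\qquad Y=y^\top Wy-2\langle\xi,y\rangle.$$

Given the past, $Y$ is centered and subgaussian with variance proxy $32\sigma^2$. Let $Y_j$ be its value in iteration $j$, and set $Y_j=0$ once the algorithm has stopped or $D$ has exceeded $4$. Initially $D\le1$. So up to and including the first time $D$ exceeds $4$,
$$D_t-1\le h\sum_{j<t}(1-h\kappa)^{t-1-j}Y_j.$$
The right side is subgaussian with variance proxy at most $32\sigma^2h/\kappa\le\sigma^2$. It exceeds $3$ for some $t\le N$ with probability at most $Ne^{-9/(2\sigma^2)}\le\beta$. $\square$

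**Lemma 3.3.** *Under (P), with probability at least $1-2\beta$, a clipped run of Algorithm 2 returns a point $z\in[-2,2]^d$ such that all but $3\nu+K$ rows satisfy $|s_i(z)|\le2\eta$ or $s_i(z)\ge\gamma/(256d)$.*

*Proof.* An iteration that does not return has $|S|\ge\nu$, so $\operatorname{tr}G=1$. The matrix $X=h(\hat G-\kappa I)$ then has $\operatorname{tr}X\ge h/2$ and $\|X\|_F^2\le4h^2d\le h/4$. Since $\|X\|\le1/2$, the quantity $\log\det M$ grows by
$$\log\det(I+X)\ge\operatorname{tr}X-\|X\|_F^2\ge h/4.$$
If no iteration returns, the final matrix thus has $\log\det M\ge10d\ell$.

On the other hand, $R^\top GR=\frac1m\sum_{i\in S}a_ia_i^\top/w_i^2$ has trace at most $\eta^{-2}$. The noise $W$ is centered and independent of the stopping test. So the final matrix satisfies $\mathbb E\operatorname{tr}M\le d+hN/\eta^2\le41d\ell/\eta^2$. By Markov's inequality and the AM–GM inequality, with probability at least $1-\beta$,
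$$\log\det M\le d\log\frac{41\ell}{\beta\eta^2}<10d\ell.$$
On this event the algorithm returns, and at that moment $|S|\le3\nu$.

Assume also the event of Claim 3.2, and take a nonexceptional row outside $S$. Either $s_i(z)\ge\gamma/(256d)$ or $w_i\le\eta$. In the second case $|s_i(z)-s_i(x^*)|\le2\eta$, so by (P) either $|s_i(z)|\le2\eta$ or $s_i(z)\ge\gamma-2\eta$. Each public row has a copy outside $S$ and has slack at least one at $x^*$, so its slack at $z$ is positive. Hence $z\in[-2,2]^d$. $\square$

The next lemma says that $\mathcal E$ is small enough to preserve the slacks and large enough to be dominated by $\pi_A$.

**Lemma 3.4.** *If $z\in[-2,2]^d$, a clipped run of Algorithm 3 does not abort, and every $x\in\mathcal E$ satisfies:*

*(i) $|s_i(x)-s_i(z)|\le r_i(z)/2$ for all but $11d/\tau$ rows;*

*(ii) $\Gamma\,\pi_A(x)\operatorname{vol}\mathcal E\ge1$.*

*Proof.* Write $r_i=r_i(z)$ and $p_{i,t}=a_i^\top P_t^{-1}a_i$. We first show by induction that $P_t$ is nondecreasing and that $P_t/2\preceq M_t\preceq2P_t$.

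Suppose this holds up to time $t$. For $t'\le t$ we have $q_{i,t}\le2p_{i,t}\le2p_{i,t'}\le4q_{i,t'}$. So the term $q_{i,t}/4$ can be dropped from the definition of $\omega_{i,t}$. The weights are then nondecreasing, and $P_{t+1}\succeq P_t$. Moreover, $M_{t+1}-P_{t+1}=R^\top WR$ lies between $\pm M_t/4$, hence between $\pm P_{t+1}/2$. This completes the induction.

Let $P=P_T$, $p_i=p_{i,T}$ and $\omega_i=\omega_{i,T-1}$. Every $x\in\mathcal E$ has $(x-z)^\top P(x-z)\le1/4$. Thus $x\in Q$, and
$$|s_i(x)-s_i(z)|\le\sqrt{p_i}/2.\tag{4}$$

*Part (i).* Call a row *open* at time $t$ if $p_{i,t}>r_i^2$. Say that it *stalls* at time $t$ if it is open and $p_{i,t+1}\ge p_{i,t}/e$. An open row has $\omega_{i,t}\ge\tau/(2p_{i,t})$, while
$$\sum_i\omega_{i,t}\,p_{i,t+1}=\operatorname{tr}\big(P_{t+1}^{-1}(P_{t+1}-I)\big)\le d.$$
So at most $2ed/\tau$ rows stall at each time.

A row that is open at time $T$ was always open, and its value $p_{i,t}$ started at $1$ and stayed above $\eta^2\ge e^{-2\ell}$. It therefore stalled in at least $2\ell$ of the $4\ell$ rounds. Hence at most $4ed/\tau\le11d/\tau$ rows are open at time $T$. For all other rows, (4) gives (i).

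*Part (ii).* Since $q_{i,t}\ge p_i/2$ for all $t$, we have $\omega_i\le2\tau/\max\{r_i^2,p_i\}$. By (4), $r_i(x)\le\frac32\max\{r_i,\sqrt{p_i}\}$. As $\tau\le1/6$, we obtain
$$\omega_i\le1/r_i(x)^2\qquad\text{and}\qquad\omega_ip_i\le2\tau.\tag{5}$$

Fix $S\subseteq A$ and let $P_S=I+\sum_{i\in S}\omega_ia_ia_i^\top$. The first inequality in (5) gives $H_S(x)\succeq P_S$. Since $I\preceq P_S\preceq P\preceq(1+n/\eta^2)I\preceq e^{2\ell}I$, the eigenvalues $\lambda_j$ of $P^{-1/2}P_SP^{-1/2}$ lie in $[e^{-2\ell},1]$. The second inequality in (5) gives
$$\sum_j(1-\lambda_j)=\sum_{i\notin S}\omega_ip_i\le2\tau|A\setminus S|.$$
On this interval, $\log(1/\lambda)\le(1-\lambda)(1+\log(1/\lambda))\le3\ell(1-\lambda)$. Consequently
$$\log\det H_S(x)\ge\log\det P-6\tau\ell|A\setminus S|\ge\log\det P-\epsilon|A\setminus S|.$$
This holds for every $S$, so $\Phi_A(x)\ge\log\det P$ and $\pi_A(x)\ge\sqrt{\det P}/Z$.

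Finally, $\mathcal E$ contains $\{x:(x-z)^\top P(x-z)\le1/32\}$, and the unit ball has volume at least $(2/\sqrt d)^d$. So $\operatorname{vol}\mathcal E\ge(8d)^{-d/2}/\sqrt{\det P}$. Multiplying the two bounds proves (ii). $\square$

*Proof of Proposition 3.2.* Except with probability $5\beta$, the first trial takes the third branch, agrees with the clipped run, and satisfies the conclusion of Lemma 3.3. By Lemma 3.4(ii), it then returns its sample $x$.

Consider a row covered by both Lemma 3.3 and Lemma 3.4(i). If $|s_i(z)|\le2\eta$, then $|s_i(x)|\le4\eta$. If $s_i(z)\ge\gamma/(256d)$, then $s_i(x)\ge(s_i(z)-\eta)/2\ge\gamma/(1024d)$. In both cases the row is settled. $\square$

Each trial takes polynomial time. The expected number of trials is at most $2$ under (P), and at most $1/\beta$ on any input.

### 3.4 Putting it all together

*Proof of Theorem 1.1.* Run Algorithm 1 with parameters $\epsilon/4$ and $\beta/5$ on the rows $(-\bar a_i,-\rho_0/2)$, taking $\gamma=\rho_0/2$ and $\eta=\gamma/(512d)$. Replace an output of $\bot$ or $0$ by the first coordinate vector. If the assumptions on $n$ fail, the claimed bound exceeds $n$ and a fixed output suffices.

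The slacks are $s_i(x)=\langle\bar a_i,x\rangle-\rho_0/2$, so the margin hypothesis implies (P). A settled row has $\langle\bar a_i,x\rangle\ge\rho_0/2-4\eta>0$. The theorem follows from Propositions 3.1 and 3.2 and from (2), with $\ell=O(\log(2/\rho_0)+L)$. $\square$

## 4 When the Margin May Be Zero

At the output of Algorithm 1, a settled row may still have a tiny negative slack. To correct this, we release the span of the nearly tight rows and project.

### 4.1 Purely private linear spans

**Proposition 4.1.** *There is a $3\epsilon$-DP algorithm, running in expected polynomial time, that takes a list $J$ of at most $n$ vectors from $\mathcal U=\{-U,\dots,U\}^d$ and outputs a subspace $X$. With probability at least $1-2\beta$, we have $X\subseteq\operatorname{span}J$, and the number of vectors of $J$ outside $X$ is*
$$O\left(\frac{d^2}\epsilon\log(2nU)+\frac d\epsilon\log\frac1{\epsilon\beta}\right).$$

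A *flat* of $J$ is a subspace spanned by vectors of $J$, possibly none. For a subspace $F$ and an integer $k\ge1$, let
$$q_k(F)=\#\{v\in J:v\in F\}-k\dim F.$$
This function is supermodular: $q_k(F+G)+q_k(F\cap G)\ge q_k(F)+q_k(G)$. So it has a largest maximizer $F_k$. Every maximizer is a flat, and $F_k=\{0\}$ for $k>n$.

Set $\lambda=1+\lceil\epsilon^{-1}\log(|\mathcal U|/(\epsilon\beta))\rceil$. For a flat $F$, define its level, deficiency and weight by
$$\operatorname{lev}(F)=\min\{k\ge\lambda:F_k\subseteq F\},\qquad \operatorname{def}(F)=\max_{G\subseteq F}q_\lambda(G)-q_\lambda(F),$$
$$\operatorname{wt}(F)=(2n)^{-\dim F}\exp\big(-\epsilon\operatorname{lev}(F)-\epsilon\operatorname{def}(F)\big).$$
The level penalizes flats that miss many input vectors. The deficiency penalizes flats that rely on only a few.

**Algorithm 4 (Private span).**

1. Sample a flat $F$ of $J$ with probability proportional to $\operatorname{wt}(F)$.
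2. Toss a coin with heads probability $\beta$ until it shows tails. For each head, add a uniformly random vector of $\mathcal U$ to the subspace.
3. Output the resulting subspace $X$, represented by its orthogonal projector.

The proof of Proposition 4.1, including an efficient implementation of step 1, is in Appendix B.

### 4.2 Algorithm

Let $\Delta=((d+1)U)^{d+1}$, $\gamma=\Delta^{-3}$ and $\eta=\gamma/(2^{13}d\Delta^4)$. In this section, $s_i$ denotes slack in the original units.

**Algorithm 5 (Pure solver for $Ax\le b$, $x\ge0$).**

1. Append $n+1$ public copies of each row $-x_j\le0$.
2. Run Algorithm 1 on the rows $\big(a_i/\|a_i\|,\ b_i/(d\Delta\|a_i\|)\big)$. Multiply its output by $d\Delta$ to get $x$.
3. Let $J$ list the vectors $v_i=(-a_i,b_i)\in\mathbb Z^{d+1}$ of the rows with $|s_i(x)|\le4\eta\Delta^2$. Run Algorithm 4 on $J$, in dimension $d+1$, to get $X$.
4. Let $y$ be the orthogonal projection of $(x,1)$ onto $X^\perp$. Output $(y_1,\dots,y_d)/y_{d+1}$.

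Both subroutines use the row bound $n+d(n+1)$. If Algorithm 1 returns $\bot$, or if the final vector is undefined or has a negative coordinate, output $0$.

### 4.3 Analysis

**Lemma 4.1.** *If deleting at most $K$ rows leaves a feasible LP, then the input to Algorithm 1 in step 2 satisfies (P).*

*Proof.* The remaining polyhedron lies in the nonnegative orthant, so it has a vertex $x^*$. By Cramer's rule, the coordinates of $x^*$ are fractions with a common denominator, and the numerators and denominator are at most $\Delta$ in absolute value. So $\|x^*/(d\Delta)\|\le1$, and each remaining slack is either zero or at least $1/\Delta$. Step 2 divides slack $i$ by $d\Delta\|a_i\|$, which lies in $[1,\Delta^2]$. $\square$

**Lemma 4.2.** *Suppose $X\subseteq\operatorname{span}J$. Then $y_{d+1}>0$. Moreover, $\langle v_i,y\rangle\ge0$ for every row that is settled in step 2, unless $v_i$ belongs to $J$ and lies outside $X$.*

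*Proof.* Let $\hat x=(x,1)$, so that $s_i(x)=\langle v_i,\hat x\rangle$. Let the rows of a matrix $B$ be a basis of $\operatorname{span}J$ chosen from $J$. The integer matrix $BB^\top$ has determinant at least one and trace at most $((d+1)U)^2$. Its least eigenvalue is thus at least $((d+1)U)^{-2d}$. The projection of $\hat x$ onto $\operatorname{span}J$ therefore has norm at most
$$((d+1)U)^d\,\|B\hat x\|\le((d+1)U)^d\sqrt{d+1}\cdot4\eta\Delta^2\le4\eta\Delta^3.$$
Since $X\subseteq\operatorname{span}J$, we get $\|y-\hat x\|\le4\eta\Delta^3<1$, and so $y_{d+1}>0$.

A settled row either belongs to $J$ or has $s_i(x)\ge\gamma/(1024d)$. In the first case, $\langle v_i,y\rangle=0$ whenever $v_i\in X$. In the second case, $\|v_i\|\le\Delta$ gives $\langle v_i,y\rangle\ge\gamma/(1024d)-4\eta\Delta^4>0$. $\square$

### 4.4 Proof of Theorem 1.2

Run Algorithm 5 with parameters $\epsilon/7$ and $\beta/7$. For fixed $x$, neighboring LPs give equal or neighboring lists $J$. Propositions 3.1 and 4.1 and composition therefore give $\epsilon$-DP.

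We may assume that the claimed bound is at most $n$, since otherwise the output $0$ suffices. The assumptions of Section 3.1 then hold, and $\ell=O(d\log(2dU)+\log(n/\beta))$. By Lemma 4.1, Propositions 3.2 and 4.1, and (2), the following holds with probability at least $1-\beta$. We have $X\subseteq\operatorname{span}J$, and the unsettled rows together with the vectors of $J$ outside $X$ number at most the claimed bound.

By Lemma 4.2, the vector in step 4 satisfies every other row exactly. At most $n$ rows are lost, so it satisfies a copy of each constraint $x_j\ge0$. It is therefore the vector that is output. $\square$

## 5 Lower Bounds

We use a packing argument [HT10]. Part (a) is essentially the bound of [CZ26], stated for margins. For part (b), we use a chain of equations to create an alphabet of size $U^{\Omega(d)}$.

*Proof of Theorem 1.3.* In each part we build a *base* LP, in which every row is repeated $V+1$ times. For each word $c\in[q]^r$, the instance $I_c$ adds $r$ pairs of rows to the base, each repeated $m=\lfloor4V/r\rfloor+1$ times. Pair $j$ depends only on $c_j$. A point that satisfies the base will satisfy pair $j$ for at most one value of $c_j$. Each instance will have at most $2d(V+1)+2rm\le12d(V+1)$ rows.

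Call a point *good* for $c$ if it violates at most $V$ rows of $I_c$. Such a point satisfies the base and fails fewer than $r/4$ pairs. So a point is good for at most $2^rq^{r/4}$ words.

By group privacy, the output on the base LP is good for each fixed $c$ with probability at least $\frac12e^{-2\epsilon rm}$. Summing over $c$ gives $2\epsilon m\ge\frac34\log q-\log4$. For $q\ge256$, this implies $m\ge(\log q)/(4\epsilon)$, and hence
$$V\ge\frac{r\log q}{64\epsilon}.$$

(a) Let $r=d-1$, with variables $x_0,\dots,x_r$. The base is $|x_j|\le2qx_0$ for $j\in[r]$, which forces $x_0>0$ when $x\ne0$. Pair $j$ is $(c_j-\frac13)x_0\le x_j\le(c_j+\frac13)x_0$. The point $(1,c)$ shows that the margin is at least $1/(9q^2\sqrt d)$. Take $q=\lfloor(9\rho_0\sqrt d)^{-1/2}\rfloor$. Then $q\ge256$ and $\log q=\Omega(\log(1/\rho_0))$.

(b) Let $r=\lfloor d/2\rfloor$ and $q=U^r\ge256$. The base consists of $x_1=1$ and $x_{i+1}=Ux_i$ for $i<r$, each written as two inequalities. Identify $c_j$ with a string of digits $c_{j,1},\dots,c_{j,r}\in\{0,\dots,U-1\}$. Pair $j$ is the equation $x_{r+j}=\sum_ic_{j,i}x_i$. The instance is feasible with $x\ge0$, and on the base distinct strings give distinct values of $x_{r+j}$. $\square$

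## References

- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [BV18] V. Balcer, S. Vadhan. Differential privacy on finite computers. arXiv:1709.05396.
- [CSS26] H. Chen, D. N. Sridharan, D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609.
- [CZ26] D. Chu, R. Zhang. Row-private symmetric cone programming: scale-efficient algorithm and lower bound. arXiv:2611.40177.
- [DVZ20] D. Dadush, L. Végh, G. Zambelli. Rescaling algorithms for conic feasibility. Math. Oper. Res., 2020.
- [ENNV25] A. Ene, H. L. Nguyen, T. D. Nguyen, A. Vladu. Solving linear programs with differential privacy. arXiv:2507.10946.
- [ENNV26a] A. Ene, H. L. Nguyen, T. D. Nguyen, A. Vladu. Solving positive linear programs with differential privacy. arXiv:2604.26838.
- [ENNV26b] A. Ene, H. L. Nguyen, T. D. Nguyen, A. Vladu. An improved rescaled Perceptron algorithm for differentially private linear programming. arXiv:2612.27201.
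- [Fuj09] S. Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*, 2009.
- [HR17] R. Hoberg, T. Rothvoss. An improved deterministic rescaling for linear programming algorithms. IPCO 2017.
- [HRRU14] J. Hsu, A. Roth, T. Roughgarden, J. Ullman. Privately solving linear programs. ICALP 2014.
- [HT10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
- [KLN+11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.
- [KLSU19] G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. COLT 2019.
- [KMM+25] H. Kaplan, Y. Mansour, S. Moran, U. Stemmer, N. Tur. On differentially private linear algebra. STOC 2025.
- [KNRS13] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC 2013.
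- [LT19] J. Liu, K. Talwar. Private selection from private candidates. STOC 2019.
- [LWMW25] Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.
- [MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [MY26] S. Moran, C. Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
- [Sch00] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. J. Combin. Theory Ser. B, 2000.

## A Missing Proofs from Section 3

*Proof of Claim 3.1.* Take a $1/4$-net of the unit sphere with at most $9^d$ points. Then $\|\xi\|\le2\max_v|\langle v,\xi\rangle|$ and $\|W\|\le2\max_v|v^\top Wv|$, with both maxima over the net. Each variable $\langle v,\xi\rangle$ and $v^\top Wv$ is $N(0,\sigma^2)$. So each of the two norms exceeds $1/4$ with probability at most $2\cdot9^de^{-1/(128\sigma^2)}$.

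Also $\zeta\sim N(0,\sigma^2)$ and $\operatorname{tr}W\sim N(0,d\sigma^2)$. Since $\sigma^{-2}=CdL$, each clipping event has probability $e^{-\Omega(CL)}$. There are $O(N+T)=e^{O(L)}$ such events, so a union bound proves the first statement for large $C$.

Now let $Y$ be a linear functional of one noise variable, and let $\mathcal B$ be the event that this variable is not clipped. The event $\mathcal B$ is invariant under negating the noise. So $Y\mathbb 1_{\mathcal B}$ is symmetric, and
$$\mathbb E\,e^{tY\mathbb 1_{\mathcal B}}=\mathbb E\cosh(tY\mathbb 1_{\mathcal B})\le\mathbb E\cosh(tY)=\mathbb E\,e^{tY}.\qquad\square$$

## B Missing Proofs from Section 4

Let $J'$ be $J$ with one added vector $a\in\mathcal U$. Primes denote quantities computed from $J'$.

**Claim B.1.** *For all $k\ge1$, we have $F'_{k+1}\subseteq F_k\subseteq F'_k$. For $k\ge\lambda$, we have $\operatorname{def}(F_k)=0$.*

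*Proof.* Let $F$ be the largest maximizer of a supermodular function $q$. Let $G$ maximize a function $\tilde q$, and suppose $q-\tilde q$ is nondecreasing under inclusion. Then
$$q(F+G)-q(F)\ge q(G)-q(F\cap G)\ge\tilde q(G)-\tilde q(F\cap G)\ge0,$$
so $G\subseteq F$. Apply this with $q'_k-q_k=\mathbb 1[a\in\cdot\,]$ and with $q_k-q'_{k+1}=\dim(\cdot)-\mathbb 1[a\in\cdot\,]$. Both differences are nondecreasing, which gives the two inclusions.

For $G\subseteq F_k$ and $k\ge\lambda$, we have $q_\lambda(F_k)-q_\lambda(G)\ge q_k(F_k)-q_k(G)\ge0$. So $\operatorname{def}(F_k)=0$. $\square$

*Proof of Proposition 4.1.*

**Privacy.** Let $\mathcal K(X\mid F)$ be the probability that step 2 turns $F$ into $X$. This kernel does not depend on the data. The output probabilities are proportional to
$$\Psi(X)=\sum_F\operatorname{wt}(F)\,\mathcal K(X\mid F).$$

Every flat $F$ of $J$ is also a flat of $J'$. By Claim B.1, $\operatorname{lev}'(F)-\operatorname{lev}(F)\in\{0,1\}$. For $G\subseteq F$, adding $a$ changes $q_\lambda(G)-q_\lambda(F)$ by $0$ or $-1$, so $\operatorname{def}'(F)-\operatorname{def}(F)\in\{-1,0\}$. Thus $\operatorname{wt}'(F)/\operatorname{wt}(F)\in[e^{-\epsilon},e^\epsilon]$. In particular, $\Psi'\ge e^{-\epsilon}\Psi$.

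Now let $F$ be a flat of $J'$ that is not a flat of $J$. Let $F^-$ be the span of the vectors of $J$ lying in $F$. Then $a\notin F^-$ and $F=F^-+\operatorname{span}\{a\}$, so the map $F\mapsto F^-$ is injective. We compare $F$ with $F^-$ in three ways.

- If $F'_k\subseteq F$, then $F_k\subseteq F$ by Claim B.1, and so $F_k\subseteq F^-$. Hence $\operatorname{lev}'(F)\ge\operatorname{lev}(F^-)$.
- We have $q'_\lambda(F)=q_\lambda(F^-)+1-\lambda$, and $q'_\lambda=q_\lambda$ on subspaces of $F^-$. Hence $\operatorname{def}'(F)\ge\operatorname{def}(F^-)+\lambda-1$.
- Starting from $F^-$, step 2 begins by adding $a$ with probability $\beta/|\mathcal U|$. Hence $\mathcal K(X\mid F^-)\ge\frac\beta{|\mathcal U|}\mathcal K(X\mid F)$.

Since $e^{-\epsilon(\lambda-1)}\le\epsilon\beta/|\mathcal U|$, these give
$$\operatorname{wt}'(F)\,\mathcal K(X\mid F)\le\epsilon\,\operatorname{wt}(F^-)\,\mathcal K(X\mid F^-).$$
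Summing over all flats yields $\Psi'\le(e^\epsilon+\epsilon)\Psi\le e^{2\epsilon}\Psi$. After normalization, the output probabilities differ by a factor of at most $e^{3\epsilon}$.

**Utility.** There are at most $n^j$ flats of dimension $j$. So the flats of level at least $\lambda+s$ have total weight at most $2e^{-\epsilon(\lambda+s)}$. By Claim B.1, $\operatorname{wt}(F_\lambda)\ge(2n)^{-d}e^{-\epsilon\lambda}$. With probability at least $1-\beta$, the sampled flat therefore contains some $F_k$ with
$$k\le\lambda+\epsilon^{-1}\log\big(2(2n)^d/\beta\big).$$
The inequality $q_k(F_k)\ge q_k(\mathbb R^d)$ shows that at most $kd$ vectors of $J$ lie outside $F_k$. With probability $1-\beta$, step 2 adds nothing, and then $X=F\subseteq\operatorname{span}J$. This gives the stated bound.

**Running time.** Maximizing $q_k$ amounts to minimizing the submodular function $k\operatorname{rank}(S)-|S|$ over sets $S$ of input vectors. So Theorem 2.2 computes $F_k$, levels and deficiencies. Every level lies in $[\lambda,\lambda+n]$. For $k$ in this range, put $\theta_k=(2n)^{-\dim F_k}e^{-\epsilon k}$, and let $\Theta=\sum_k\theta_k$. Repeat the following until a flat is accepted.

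1. Draw $k$ with probability $\theta_k/\Theta$, and draw $t\ge0$ with probability $2^{-t-1}$.
2. Draw $t$ independent uniform indices from $[n]$, and reject if any exceeds $|J|$. Let $F$ be the span of $F_k$ and the indexed vectors.
3. Scan the vectors of $J$ that lie in $F$, in order, greedily extending a basis of $F_k$ to a basis of $F$. Reject unless the scan selects exactly the drawn sequence of indices and $\operatorname{lev}(F)=k$.
4. Accept $F$ with probability $e^{-\epsilon\operatorname{def}(F)}$.

For each flat $F$, exactly one choice of $k$ and index sequence passes step 3, and it has $t=\dim F-\dim F_k$. So one attempt outputs $F$ with probability
$$\frac{\theta_k}{\Theta}\cdot\frac12(2n)^{-t}\,e^{-\epsilon\operatorname{def}(F)}=\frac{\operatorname{wt}(F)}{2\Theta}.$$
By Claim B.1, $\operatorname{wt}(F_k)\ge\theta_k$ for every $k$ in the range. An attempt therefore succeeds with probability at least $1/(2(n+1))$. $\square$
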